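\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\textit{#1:} }{\hfill$\square$\par\medskip}

\newcommand{\V}[1]{\mathit{Vars}(#1)}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\wid}{\mathit{width}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\ti}[1]{\textit{#1}}
\newcommand{\tb}[1]{\textbf{#1}}

\begin{document}

\title{Termination and Output-Sensitive Complexity of Quantifier Elimination for Finite Constraint Languages with Equality and Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of turning a formula $\exists X.F(X,Y)$ into an equivalent CNF formula, measured against the smallest possible result. Here $F$ is a conjunction of constraints from a fixed finite language $\Gamma$ over a finite domain, and $\Gamma$ contains equality and constants. We prove the following for all such languages.
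\begin{itemize}
\item If $\Gamma$ has an edge polymorphism, any procedure that generates implied clauses can be stopped, with polynomial overhead, once it has generated enough of them. Otherwise there is no polynomial-time stopping test unless P\,=\,NP.
\item Let $S$ be the size of the input plus that of the smallest result. Under the Exponential Time Hypothesis, the cost is polynomial, quasi-polynomial but not polynomial, or exponential in $S$. We determine which case holds for each $\Gamma$.
\item Unless the polynomial hierarchy collapses, a randomized algorithm with a SAT oracle can run in expected time polynomial in $S$ exactly when $\Gamma$ has a weak near-unanimity polymorphism.
\end{itemize}
The main tool is an unconditional bound. If a relation closed under a $k$-edge operation is defined by $s\ge1$ clauses, then it is also defined by clauses of at most $\log_2 s+k-1$ literals.
\end{abstract}

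\section{Introduction}
The subject of this paper is the Quantifier Elimination Problem (QEP). Its input is a formula $\exists X.F(X,Y)$ and its output is an equivalent CNF formula over $Y$. The output may have to be exponentially large. So the most one can ask of a QEP-solver is that it be fast whenever a small output exists.

The classical solvers give no such guarantee. Variable elimination~\cite{dp} can produce a huge number of useless resolvents, and enumeration of satisfying assignments~\cite{mcm} can need exponentially many steps when the result is tiny. Goldberg and Manolios~\cite{gm} traced both failures to the problem of \ti{termination}. A solver can justify every clause it derives, but it also has to recognize that no clause is missing. They contrasted a non-deterministic solver, which is stopped by an oracle, with a deterministic one, which may spend exponentially more time making sure that it is done. Their remedy was to search for boundary points with a SAT-solver and to record the absence of such points. They showed that the resulting solver handles independent subformulas independently.

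This leaves three questions. For which formulas can the stopping oracle be implemented efficiently? For which formulas can the result be found in time comparable to its size? And when do calls to a SAT-solver help?

We answer these questions for the classes of formulas given by a finite constraint language $\Gamma$ over a finite domain. We assume throughout that $\Gamma$ contains equality and constants. So the class is closed under identifying variables and under the assignments made by a branching solver. Examples are 2-CNF, Horn 3-CNF, general 3-CNF, and linear equations modulo a fixed number. The answers depend on the polymorphisms of $\Gamma$, that is, the operations under which its relations are closed. They are collected in Table~\ref{tbl:main}.

\begin{table}[t]
\caption{The four classes of languages}
\label{tbl:main}
\begin{center}
\begin{tabular}{|l|l|l|l|l|} \hline
class & Boolean & efficient & deterministic & poly$(S)$ with \\
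      & example & stopping  & time in $S$   & SAT calls \\ \hline
I   & 2-CNF & yes & polynomial & yes \\ \hline
II  & XOR   & yes & quasi-polynomial & yes \\ \hline
III & Horn  & no  & exponential & yes \\ \hline
IV  & 3-CNF & no  & exponential & no \\ \hline
\end{tabular}
\end{center}
{\footnotesize $S$ is the size of the input plus that of the smallest result. The lower bounds in the last three columns assume, respectively, P\,$\neq$\,NP, the Exponential Time Hypothesis, and $\Sigma_2^p\neq\Pi_2^p$. The last column refers to the expected time of randomized solvers.}
\end{table}

The paper makes three contributions. The first is a lower bound on CNF size (Propositions~\ref{prop:short} and~\ref{prop:width}). If a relation closed under a $k$-edge operation needs a clause of $w\ge1$ literals, then it needs at least $2^{w-k+1}$ clauses. The second is a solution of the termination problem for languages with an edge polymorphism, together with a proof that no other language admits one unless P\,=\,NP (Proposition~\ref{prop:term}). The third is the classification of running times (Propositions~\ref{prop:upper}--\ref{prop:sat}). It includes a class for which, under the Exponential Time Hypothesis, quasi-polynomial time is both sufficient and necessary.

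Section~\ref{sec:basic} fixes the terminology. Section~\ref{sec:size} presents the bound on CNF size, and Section~\ref{sec:term} applies it to termination. Section~\ref{sec:solver} describes a QEP-solver, and Section~\ref{sec:lower} gives lower bounds for deterministic solvers. SAT calls are treated in Section~\ref{sec:sat}. Earlier work is reviewed in Section~\ref{sec:background}, and Section~\ref{sec:concl} concludes. All proofs, and the published results they use, are collected in the Appendix.

\section{Basic Definitions}
\label{sec:basic}
\ti{Notation:} $D$ is a finite domain of size $d\ge2$. An element $y$ of $D^Y$ is called a \tb{point}. For $K\subseteq Y$ we denote by $y_K$ the restriction of $y$ to $K$. For $Q\subseteq D^Y$ we put $Q_K=\{y_K : y\in Q\}$. If $K=\{i\}$ we write $y_i$ and $Q_i$. The base of $\log$ is 2.

\begin{definition}
A \tb{language} $\Gamma$ is a finite set of relations on $D$ that includes equality and the unary relation $\{a\}$ for each $a\in D$. A \tb{$\Gamma$-formula} is a conjunction of constraints, each applying a relation of $\Gamma$ to variables. A relation is \tb{definable} if it is specified by $\exists X.F$ for some $\Gamma$-formula $F$.
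\end{definition}

The language is fixed, and hidden constants may depend on it.

\begin{definition}
A \tb{clause} $C$ is a disjunction of literals $y_i\neq a_i$ over distinct variables. The set of these variables is $\V{C}$. A \tb{CNF formula} is a conjunction of clauses. A \tb{generalized clause} has literals $y_i\notin B_i$, where $B_i\subseteq D$. For $Q\subseteq D^Y$, $\wid(Q)$ is the least $w$ such that $Q$ is defined by clauses of at most $w$ literals.
\end{definition}

For $d=2$ these are the usual Boolean clauses. If the elements of a larger domain are encoded by bits, a Boolean clause over the bits is a generalized clause. Note that $\wid(Q)\le w$ iff for each point $y\notin Q$ there is a set $K$ with $|K|\le w$ and $y_K\notin Q_K$.

\begin{definition}
Let $F(X,Y)$ be a $\Gamma$-formula with $N$ constraints, in which all variables of $X\cup Y$ occur. Let $n=|Y|$, and let $R\subseteq D^Y$ be the relation specified by $\exists X.F$. A \tb{solution to QEP} is a CNF formula over $Y$ that defines $R$. We denote by $\opt$ the least number of clauses in a solution, and we put $S=N+\opt+1$.
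\end{definition}

\begin{definition}
Let $G(Y)$ be a CNF formula implied by $F$. A \tb{boundary point} of $G$ is a point that satisfies $G$ and is not in $R$. We call $G$ \tb{sufficient} if it has no boundary points.
\end{definition}

Suppose that $F$ is a Boolean CNF formula and $G$ consists of its clauses without variables of $X$. Then these points are the $Y$-parts of the removable boundary points of~\cite{gm}.

\begin{definition}
Operations on $D$ are applied to tuples coordinatewise. A \tb{polymorphism} of $\Gamma$ is an operation under which every relation of $\Gamma$ is closed. An operation $f$ of arity at least 3 is a \tb{weak near-unanimity} (WNU) operation if $f(\alpha,\ldots,\alpha)=\alpha$ and the value of $f(\alpha,\ldots,\beta,\ldots,\alpha)$ does not depend on the position of the single $\beta$. It is a \tb{near-unanimity} (NU) operation if this value is always $\alpha$.
\end{definition}

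\begin{definition}[\cite{bimmvw}]
\label{def:edge}
Let $k\ge2$. An operation $t$ with arguments numbered $0,\ldots,k$ is a \tb{$k$-edge operation} if for all $\alpha,\beta$
\begin{align*}
t(\beta,\beta,\alpha,\alpha,\ldots,\alpha)&=\alpha, \tag{E1}\\
t(\beta,\alpha,\beta,\alpha,\ldots,\alpha)&=\alpha, \tag{E2}\\
t(\alpha,\alpha,\alpha,\ldots,\beta,\ldots,\alpha)&=\alpha, \tag{E3}
\end{align*}
where the single $\beta$ in (E3) is at any position $j$ with $3\le j\le k$.
\end{definition}

Languages with an edge polymorphism are also said to have \ti{few subpowers}. For instance, in any finite group $t(z_0,z_1,z_2)=z_1z_0^{-1}z_2$ is a 2-edge operation, and it preserves all cosets in powers of the group. Polymorphisms of $\Gamma$ preserve every definable relation, and hence $R$. An NU operation becomes an edge operation when a dummy first argument is added. A language with an edge polymorphism has a WNU polymorphism~\cite{mm}.

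\begin{definition}
A language is in
\begin{itemize}
\item \tb{class I} if it has an NU polymorphism,
\item \tb{class II} if it has an edge but no NU polymorphism,
\item \tb{class III} if it has a WNU but no edge polymorphism,
\item \tb{class IV} if it has no WNU polymorphism.
\end{itemize}
\end{definition}

\begin{example}
For $d=2$ the classes can be read off Post's lattice~\cite{post}. Class~I consists of the languages expressible in 2-CNF, those expressible by unit clauses, binary implications and positive clauses, and the duals of the latter. Class~II consists of the remaining languages expressible by XOR equations. Class~III consists of the remaining Horn and dual Horn languages. All other languages are in class~IV.
\end{example}

\section{Boundary Points and the Size of a CNF Formula}
\label{sec:size}
This section shows that, in the presence of an edge operation, a small CNF formula cannot rely on long clauses. Proposition~\ref{prop:short} is the form needed for termination, and Proposition~\ref{prop:width} is the resulting bound on width. Both hold for arbitrary relations and use no complexity assumption.

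\begin{proposition}
\label{prop:short}
Let $R\subsetneq Q\subseteq D^Y$ be closed under the same $k$-edge operation. Let $G$ be a set of $s$ clauses that hold on $R$, and suppose that every point of $Q\setminus R$ falsifies one of them. Then there are a clause $C\in G$, a point $b\in Q\setminus R$ falsifying $C$, and a set $K\subseteq\V{C}$ such that
\[
b_K\notin R_K \quad\text{and}\quad |K|\le\log s+k-1 .
\]
For generalized clauses, the same holds with $d\ln s$ in place of $\log s$.
\end{proposition}

\begin{proposition}
\label{prop:width}
Let $R$ be closed under a $k$-edge operation. If $R$ is defined by $s\ge1$ clauses, then
\[
\wid(R)\le\log s+k-1 .
\]
If $R$ is defined by $s\ge1$ generalized clauses, then $\wid(R)\le d\ln s+k-1$.
\end{proposition}

For XOR equations this is a counting exercise. A clause that cannot be shortened fixes many independent coordinates, so it eliminates an exponentially small share of a coset. In general there are no cosets, and the fibers of a projection can have very different sizes. The proof retracts $Q$ onto a smallest piece that still has points outside $R$. On this piece a permutation group acts coordinatewise, and it is transitive on the points outside $R$. This makes counting possible again.

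\begin{example}
The relation $y_1\oplus\cdots\oplus y_w=0$ is closed under a 2-edge operation, has width $w$, and is defined by $2^{w-1}$ clauses. For $k\ge3$, the relation $y_1\vee\cdots\vee y_{k-1}$ is closed under a $k$-edge operation, has width $k-1$, and is defined by one clause. In both cases the first bound of Proposition~\ref{prop:width} is an equality.
\end{example}

\begin{remark}
The bound for generalized clauses characterizes few subpowers. If $\Gamma$ has no edge polymorphism, there are sets $\emptyset\neq B'\subsetneq B\subseteq D$ such that $B^w\setminus(B\setminus B')^w$ is definable for every $w$~\cite{mmm}. This relation has width $w$ and is defined by $w+1$ generalized clauses.
\end{remark}

\section{The Termination Problem}
\label{sec:term}
We now replace the stopping oracle of~\cite{gm} by an algorithm. Deciding whether a given $G$ is sufficient is coNP-hard for every $\Gamma$. (If $F$ is unsatisfiable, then every $G$ is implied, and $G$ is sufficient iff it is unsatisfiable.) But a solver does not need this decision. It only needs to stop with a correct result no later than the moment when $G$ becomes sufficient.

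\begin{definition}
A \tb{stopping test} takes a $\Gamma$-formula $F(X,Y)$ and a CNF formula $G(Y)$ implied by $F$. It either returns some solution to QEP or answers ``insufficient''. The latter answer is allowed only if $G$ is not sufficient.
\end{definition}

\begin{definition}
Let $\cK$ be a family of subsets of $Y$. We put
\[
Q(\cK)=\{y\in D^Y : y_K\in R_K \text{ for all } K\in\cK\}.
\]
Let $\mathit{Cnf}(\cK)$ consist of one clause for each $K\in\cK$ and each assignment to $K$ outside $R_K$, namely the clause that forbids this assignment.
\end{definition}

So $\mathit{Cnf}(\cK)$ defines $Q(\cK)$, and $R\subseteq Q(\cK)$. The set of points satisfying $G$ need not have any closure property, but $Q(\cK)$ is closed under all polymorphisms of $\Gamma$. For this reason it can be compared with $R$ by the technique of~\cite{bimmvw,immvw}.

\begin{proposition}
\label{prop:compare}
Let $\Gamma$ have a $k$-edge polymorphism. In time polynomial in $N+\sum_{K\in\cK}d^{|K|}$ one can
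\begin{itemize}
\item compute $\mathit{Cnf}(\cK)$ and decide whether $Q(\cK)=R$,
\item find $\cK'\subseteq\cK$ with $Q(\cK')=Q(\cK)$ and $|\cK'|=O(N^{k-1})$.
\end{itemize}
\end{proposition}

Figure~\ref{fig:stop} shows our stopping test. It shortens the clauses of $G$ and discards those that remain long. Each remaining clause is replaced by all implied clauses over the same variables. Discarding keeps the cost polynomial, and by Proposition~\ref{prop:short} it loses nothing when $G$ is sufficient.

\begin{figure}[t]
\begin{tabbing}
aa\=bb\=\kill
\ti{Stop}$(F,G)$\\
\> $w := \log(\max(|G|,1))+k-1$;\\
\> for each clause $C$ of $G$\\
\>\> drop literals of $C$ while $C$ stays implied by $F$;\\
\> $\cK := \{\V{C} : C\in G,\ |\V{C}|\le w\}$;\\
\> if ($Q(\cK)=R$) return($\mathit{Cnf}(\cK)$);\\
\> return(``insufficient'');
\end{tabbing}
\vspace{-8pt}
\caption{\ti{The stopping test for a language with a $k$-edge polymorphism}}
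\label{fig:stop}
\end{figure}

\begin{proposition}
\label{prop:term}
If $\Gamma$ has an edge polymorphism, then \ti{Stop} is a stopping test that runs in polynomial time. If $\Gamma$ has no edge polymorphism, then it has no polynomial-time stopping test unless P\,=\,NP.
\end{proposition}

\begin{corollary}
Let $\Gamma$ have an edge polymorphism. Suppose that a procedure prints clauses over $Y$ implied by $F$, and that the clauses printed in its first $T$ steps are sufficient. Calling \ti{Stop} at the start and after each new clause solves QEP in time polynomial in $N+T$.
\end{corollary}

\begin{example}
Let $F$ consist of $y_1\oplus y_2\oplus x=0$ and $x\oplus y_3\oplus y_4=0$, so $k=2$. There are eight implied clauses over $Y$, each with four literals. If $G$ has at most seven of them, then $w<4$, the family $\cK$ is empty, and \ti{Stop} answers ``insufficient''. With all eight, $w=4$ and \ti{Stop} returns them.
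\end{example}

\section{Description of \ti{QE\_width}}
\label{sec:solver}
A stopping test does not say which clauses to generate. The solver \ti{QE\_width} of Figure~\ref{fig:solver} generates all short implied clauses, raising the bound on their length until no boundary point is left. It then prunes the result by Proposition~\ref{prop:compare}. It does not need to know $\opt$.

\begin{figure}[t]
\begin{tabbing}
aa\=bb\=cc\=\kill
\ti{QE\_width}$(F)$\\
\> for $w=0,1,2,\ldots$\\
\>\> $\cK := \{K\subseteq Y : |K|\le w\}$;\\
\>\> if ($Q(\cK)=R$)\\
\>\>\> \{prune $\cK$ to $\cK'$; return($\mathit{Cnf}(\cK')$);\}
\end{tabbing}
\vspace{-8pt}
\caption{\ti{The solver for classes I and II}}
\label{fig:solver}
\end{figure}

\begin{proposition}
\label{prop:upper}
Let $\Gamma$ have a $k$-edge polymorphism. Then \ti{QE\_width} solves QEP in time $(N+1)^{O(\log(\opt+2))}$, which is $S^{O(\log S)}$. Its output has $O(N^{k-1}(\opt+1)^{\log d})$ clauses. If $\Gamma$ is in class~I, its running time is polynomial in $N$.
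\end{proposition}

\begin{remark}
Let $F$ be a conjunction of satisfiable formulas over disjoint sets of variables. Then $\wid(R)$ is the largest width of a component. So $\opt$ in Proposition~\ref{prop:upper} can be replaced by the largest optimum of a component, although \ti{QE\_width} never looks for components. This parallels the compositionality studied in~\cite{gm}.
\end{remark}

\section{Lower Bounds for Deterministic Solvers}
\label{sec:lower}
The bounds of this section hold for every deterministic algorithm. We use the Exponential Time Hypothesis (ETH) in the following form~\cite{ipz}: for some $\delta>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\delta m})$.

\begin{proposition}
\label{prop:lower}
Assume ETH.
\begin{enumerate}
\item There is a constant $\gamma>0$ such that no language of class~II has a QEP-solver running in time $S^{O((\log S)^\gamma)}$.
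\item For each language of class~III or~IV there is $\delta'>0$ such that no QEP-solver runs in time $O(2^{\delta' S})$.
\end{enumerate}
\end{proposition}

Exhaustive search solves QEP in time $2^{O(N)}$, so the second bound is tight up to the constant in the exponent.

\begin{corollary}
Under ETH, QEP for $\Gamma$ is solvable in time polynomial in $S$ iff $\Gamma$ has an NU polymorphism. It is solvable in time quasi-polynomial in $S$ iff $\Gamma$ has an edge polymorphism.
\end{corollary}

So termination is not the only obstacle. In class~II, a solver that is handed the right clauses can stop in polynomial time. Under ETH, finding those clauses still takes super-polynomial time.

\section{Solvers That Call a SAT-Solver}
\label{sec:sat}
The solver of~\cite{gm} finds boundary points by SAT calls. We model such calls by an NP oracle that answers in one step. A \tb{SAT-based solver} is a randomized algorithm with this oracle that never returns a wrong result.

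\begin{proposition}
\label{prop:sat}
If $\Gamma$ is in class~I, II or~III, it has a SAT-based QEP-solver whose expected running time is polynomial in $S$. If $\Gamma$ is in class~IV, it has no such solver unless $\Sigma_2^p=\Pi_2^p$.
\end{proposition}

The solver repeatedly samples boundary points and adds the implied clause that eliminates the largest part of the sample.

\section{Background}
\label{sec:background}
The termination problem for QEP and the use of boundary points to address it come from~\cite{gm}. That approach was developed further in~\cite{gm2,g18}. These papers treat unrestricted Boolean CNF formulas. We know of no earlier classification of constraint languages by the cost of QEP relative to its smallest solution.

The closest work is that of Bova, Chen and Valeriote~\cite{bcv} on deciding the equivalence of two existentially quantified $\Gamma$-formulas. Together with later theorems~\cite{barto,bul,zhuk}, it gives a P/coNP/$\Pi_2^p$ trichotomy whose dividing lines are two of ours. Our negative results for classes~III and~IV use the same algebraic obstructions. Their polynomial case needs both formulas to be closed under the edge operation. So it does not apply to an arbitrary set of implied clauses, and it does not separate classes~I and~II. Berkholz, Mengel and Wilhelm~\cite{bmw} classify languages by the worst-case size of decision diagrams and DNNF circuits. Bul\'in and Kompatscher~\cite{bk} study short definitions \ti{with} quantifiers for languages with few subpowers.

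The polynomial bound for class~I is a direct consequence of the Baker--Pixley theorem~\cite{bp}. Lemmas~\ref{lem:edge} and~\ref{lem:sig} of the Appendix are versions of the representation argument of~\cite{bimmvw}, and we reprove them for completeness. Points that are one change away from a relation in many coordinates are studied in~\cite{ks,zhukkey}. Passing to a minimal image of an idempotent map is an idea from tame congruence theory~\cite{hm}. We claim no novelty for Proposition~\ref{prop:width} in the case of XOR equations; see~\cite{bdfiks} for related results on linear sources. To our knowledge, the general case and the stopping test are new.

Hardness of checking a projection of functional dependencies, which are Horn clauses, goes back to Beeri and Honeyman~\cite{bh}. Our use of complementary pairs in Lemma~\ref{lem:hard} follows the reductions for monotone formulas in~\cite{gk}. The relation of Lemma~\ref{lem:switch} is the special pentagon of McGarry and Opr\v{s}al (see~\cite{oprsal}). The step from label cover to linear equations follows~\cite{abss}. Sampling with an NP oracle was used for learning in~\cite{bcgkt}.

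\section{Conclusion}
\label{sec:concl}
Finite languages with equality and constants fall into four classes with respect to quantifier elimination. Under standard complexity assumptions, an efficient stopping test exists exactly for classes~I and~II. Time polynomial in the input and the smallest output is attainable exactly for class~I, and with SAT calls and randomness exactly for classes~I--III. The positive results for class~II rest on a logarithmic bound on width in terms of CNF size.

Some questions remain open: a) the exponent for class~II, which we place between $(\log S)^\gamma$ and $\log S$; b) languages without constants, to which our lower bounds do not apply; c) a deterministic SAT-based solver for class~III; d) the practical value of \ti{Stop}, which we have not implemented.

\appendix

\section*{Published Results Used in the Proofs}
Since $\Gamma$ contains the constants, each of its polymorphisms $f$ is idempotent, that is, $f(\alpha,\ldots,\alpha)=\alpha$. Let $\mathcal V$ be the variety generated by the algebra of polymorphisms of $\Gamma$. A nonempty relation is definable iff it is closed under all polymorphisms~\cite{geiger}.

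\begin{fact}[\cite{immvw}]
\label{f:edge}
Fix an edge operation on $D$. Satisfiability of a conjunction of constraints closed under it, each given by the list of its tuples, is decidable in polynomial time.
\end{fact}

\begin{fact}[\cite{bp}]
\label{f:nu}
A relation closed under an NU operation of arity $r$ has width at most $r-1$.
\end{fact}

\begin{fact}[\cite{barto}]
\label{f:barto}
If $\Gamma$ has no edge polymorphism, then $\mathcal V$ is not congruence modular.
\end{fact}

\begin{fact}[{\cite{day}; see \cite[Section 4.1]{bcv}}]
\label{f:day}
In the free algebra of $\mathcal V$ on $g_1,g_2,g_3,g_4$, let the congruence $\kappa_1$ be generated by $(g_1,g_2),(g_3,g_4)$, and let $\kappa_2$ be generated by $(g_1,g_3),(g_2,g_4)$. Let $\theta$ be generated by $(g_1,g_2)$ and $\kappa_1\cap\kappa_2$. If $\mathcal V$ is not congruence modular, then $\theta\subsetneq\kappa_1$.
\end{fact}

\begin{fact}
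\label{f:affine}
Let $\Gamma$ be in class~II. Then there are a definable set $D_0\subseteq D$, a prime $q$, a nonzero vector space $H$ over $\Fq$, and a surjection $\varphi:D_0\to H$ such that the ternary relation $\varphi(a)+\varphi(b)=\varphi(c)$ on $D_0$ is definable.
\end{fact}

This combines standard results. By~\cite{bimmvw}, $\mathcal V$ is congruence modular but not congruence distributive, so it admits the affine type~\cite{hm}. By~\cite{val,szendrei}, a quotient of a subalgebra of the polymorphism algebra is then an idempotent algebra polynomially equivalent to a simple module. The additive group of this module is $H$, and idempotent affine operations preserve the relation $a+b=c$.

\begin{fact}[{\cite{bul,zhuk,mm}; see \cite[Corollary 14.9]{bod}}]
\label{f:dich}
If $\Gamma$ has a WNU polymorphism, then satisfiability of $\Gamma$-formulas is in P. Otherwise there are a definable set $D_0\subseteq D$ and a surjection $D_0\to\{0,1\}$ under which the preimage of every Boolean relation is definable.
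\end{fact}

An instance of \ti{label cover} is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling gives labels from $\Sigma$ to the left vertices and from $\Sigma'$ to the right ones. It satisfies $e$ if $\pi_e$ maps the left label of $e$ to its right label.

\begin{fact}[\cite{mr}]
\label{f:pcp}
There is $c_0>0$ such that, for $\varepsilon\ge m^{-c_0}$, a 3-CNF formula $\psi$ with $m$ clauses reduces to a label cover instance with $m^{1+o(1)}\mathrm{poly}(1/\varepsilon)$ edges and alphabets of size at most $2^{\mathrm{poly}(1/\varepsilon)}$. The time of the reduction is polynomial in these bounds. If $\psi$ is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than an $\varepsilon$ fraction of them.
\end{fact}

\begin{fact}[\cite{bgp}]
\label{f:sample}
With an NP oracle, one can draw a uniformly random satisfying input of a given satisfiable circuit in expected polynomial time.
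\end{fact}

\section*{Proofs of Section~\ref{sec:size}}
We need edge operations that may differ between coordinates. Call $(U,t)$ an \tb{edge system} if $U\subseteq D^Y$ and $t:U^{k+1}\to U$ acts in each coordinate $i$ by a $k$-edge operation on $U_i$. In an edge system we put
\[
p(x,y,z)=t(y,z,x,\ldots,x).
\]
By (E1), $p(x,y,z)$ agrees with $x$ wherever $y$ agrees with $z$.

\begin{lemma}
\label{lem:edge}
Let $(U,t)$ be an edge system and let $P\subseteq U$ be closed under $t$. Let $b\in U$ and $L\subseteq Y$ satisfy $b_L\notin P_L$. Suppose that $L$ has $k$ distinct elements, named $1,\ldots,k$, and that for each $j\le k$ some $u^j\in P$ agrees with $b$ on $L\setminus\{j\}$. Let $a\in P$ agree with $b$ on $L\setminus\{1\}$. Then
\begin{itemize}
\item[(a)] some $a'\in P$ agrees with $b$ on $L\setminus\{1\}$ and has $a'_1=p(b,b,a)_1$;
\item[(b)] no $z\in P$ agrees with $u^2$ on $L\setminus\{1\}$ and has $z_1=a_1$.
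\end{itemize}
\end{lemma}
\begin{pf}
(a) Take $a'=t(u^2,a,u^2,u^3,\ldots,u^k)$. In coordinate 1 the arguments are $b_1,a_1,b_1,\ldots,b_1$, so $a'_1=p(b,b,a)_1$. The point $a'$ agrees with $b$ in coordinate 2 by (E2), and in coordinates $3,\ldots,k$ by (E3). In the other coordinates of $L$ all arguments agree with $b$.

(b) Given such a $z$, consider $t(z,a,u^2,\ldots,u^k)\in P$. It agrees with $b$ in coordinate 1 by (E1), and on the rest of $L$ as in (a). This contradicts $b_L\notin P_L$.
\end{pf}

For the next two lemmas, fix a $k$-edge operation $t_0$ on $D$ and a nonempty relation $R$ closed under it. Let $Q$ be \ti{minimal} among the closed relations that properly contain $R$.

Call $K\subseteq Y$ \tb{separating} if $Q_K\neq R_K$. Supersets of separating sets are separating. If $K$ is separating, then $\{x\in Q:x_K\in R_K\}$ is a closed proper subset of $Q$ containing $R$, so it equals $R$. Hence
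\begin{equation}
\label{eq:sep}
K \text{ separating},\ b\in Q\setminus R \ \Longrightarrow\ b_K\notin R_K .
\end{equation}

Let $M$ be the smallest set of maps $Q\to Q$ that contains the identity and the constant maps with values in $R$, and that contains $x\mapsto t_0(f_0(x),\ldots,f_k(x))$ whenever it contains $f_0,\ldots,f_k$. By induction, $M$ is closed under composition, and each $f\in M$ maps $R$ into $R$. Also, each $f\in M$ acts coordinatewise: $f(x)_i$ depends only on $x_i$. For $b\in Q\setminus R$, the set $\{f(b):f\in M\}$ is closed and contains $R\cup\{b\}$. So
\begin{equation}
\label{eq:trans}
\{f(b):f\in M\}=Q \quad\text{for all } b\in Q\setminus R .
\end{equation}

Among the maps $e\in M$ with $e\circ e=e$ and $e(Q)\not\subseteq R$, choose one with the smallest image. (The identity is such a map.) Put
\[
U=e(Q),\qquad P=U\cap R,\qquad V=U\setminus R .
\]
Let $t(x^0,\ldots,x^k)=e(t_0(x^0,\ldots,x^k))$. The map $e$ acts coordinatewise and fixes every point of $U$. So $(U,t)$ is an edge system, and $P$ is closed under $t$. Every map $U\to U$ built from $t$, one variable and constants from $P$ is the restriction of a map in $M$.

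Let $\Phi$ be the set of permutations of $U$ that are restrictions of maps in $M$. It is a finite set of permutations closed under composition, so it is a group. Its elements map $P$ into $P$, so they permute both $P$ and $V$. Since $g\in\Phi$ and $g^{-1}$ both act coordinatewise,
\begin{equation}
\label{eq:coord}
x_K=x'_K \iff g(x)_K=g(x')_K
\end{equation}
for all $x,x'\in U$ and $K\subseteq Y$.

\begin{lemma}
\label{lem:group}
\mbox{}
\begin{itemize}
\item[(a)] If $g\in M$, $g(U)\subseteq U$ and $g(U)\not\subseteq P$, then the restriction of $g$ to $U$ is in $\Phi$.
\item[(b)] For each $K\subseteq Y$, the sets $V[K,b]=\{x\in V:x_K=b_K\}$, $b\in V$, all have the same size.
\item[(c)] If $K$ is not separating, then $U_K=P_K$.
\end{itemize}
\end{lemma}
\begin{pf}
(a) Take $b\in U$ with $g(b)\notin R$. Then $b\notin R$. By~(\ref{eq:trans}), $f(g(b))=b$ for some $f\in M$. The map $h=e\circ f\circ g\circ e$ fixes $b$, and its image lies in $U$. Some positive power $h'$ of $h$ satisfies $h'\circ h'=h'$. The image of $h'$ contains $b$, so by the choice of $e$ it is all of $U$. Thus $h'$ is the identity on $U$, and therefore $g$ is injective on $U$.

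(b) Let $b,b'\in V$. By~(\ref{eq:trans}), $f(b)=b'$ for some $f\in M$. By (a), $e\circ f$ restricts to an element of $\Phi$. By~(\ref{eq:coord}), this element maps $V[K,b]$ bijectively onto $V[K,b']$.

(c) Given $x\in U$, take $r\in R$ with $r_K=x_K$. Then $e(r)\in P$ and $e(r)_K=e(x)_K=x_K$.
\end{pf}

\begin{lemma}
\label{lem:box}
Let $J\subseteq L_0\subseteq Y$, where $L_0$ is separating. Suppose that no set $J\cup I$ with $I\subseteq L_0$ and $|I|\le k-1$ is separating. Let $b\in V$ and $Z=V[J,b]$. Then some $u\in P$ has $u_i\in Z_i$ for all $i\in L_0$.
\end{lemma}
\begin{pf}
Choose an inclusion-minimal $I\subseteq L_0\setminus J$ such that $L=J\cup I$ is separating. Then $|I|\ge k$. Name $k$ of its elements $1,\ldots,k$. By~(\ref{eq:sep}), $b_L\notin P_L$. By the minimality of $I$ and Lemma~\ref{lem:group}(c), there are points $u^j\in P$ that agree with $b$ on $L\setminus\{j\}$. So Lemma~\ref{lem:edge} applies. We show that $u=u^2$ has the required property. Note that $u_J=b_J$ and $u_1=b_1$.

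First we show that the map $f(x)=p(u,u,x)$ is in $\Phi$. Let $z=p(u,b,u^1)$. Both $z$ and $f(z)$ agree with $u$ on $L\setminus\{1\}$, and
\[
z_1=p(b,b,u^1)_1,\qquad f(z)_1=p(b,b,z)_1 .
\]
Apply Lemma~\ref{lem:edge}(a) twice, starting from $u^1$. This gives a point $a\in P$ that agrees with $b$ on $L\setminus\{1\}$ and has $a_1=f(z)_1$. By Lemma~\ref{lem:edge}(b), $f(z)\notin P$. So $f\in\Phi$ by Lemma~\ref{lem:group}(a).

Now fix $i\in L_0$ and let $K=J\cup\{i\}$. It suffices to find $v\in V$ with $v_K=u_K$, for then $v\in Z$ and $v_i=u_i$. As $k\ge2$, the set $K$ is not separating. So some $r\in P$ has $r_K=b_K$. Let $h(x)=p(u,x,r)$. Then $h(b)_K=u_K$. If $h(b)\in V$, we take $v=h(b)$.

Otherwise $h(b)\in P$, and $h(b)$ may be used as a constant. Let
\[
g(x)=p(x,h(b),h(x)).
\]
Then $g(b)=b$, so $g\in\Phi$ by Lemma~\ref{lem:group}(a). We have $h(u)_K=p(u,u,b)_K=f(b)_K$. Therefore
\[
g(u)_K=p(u,u,f(b))_K=f(f(b))_K .
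\]
The point $v=g^{-1}(f(f(b)))$ is in $V$, because $\Phi$ permutes $V$. By~(\ref{eq:coord}), $v_K=u_K$.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:short}]
If $R=\emptyset$, take $K=\emptyset$, any $b\in Q$ and any clause it falsifies. Otherwise, replace $Q$ by a minimal closed subset that properly contains $R$, and use the notation above.

Some clause $C\in G$ is falsified by at least a $1/s$ fraction of $V$. The points falsifying $C$ form a product set $B=\prod_{i\in Y}B_i$, which is disjoint from $R$. Here $B_i=D$ for $i$ outside $L_0=\V{C}$. If $C$ is an ordinary clause, then $|B_i|=1$ for $i\in L_0$. The set $L_0$ is separating, since $B$ meets $Q$ but not $R$.

We construct $J\subseteq L_0$ and a set $Z$ of the form $V[J,b]$, keeping track of the density $|Z\cap B|/|Z|$. Initially $J=\emptyset$ and $Z=V$, so the density is at least $1/s$. Suppose that $Z\not\subseteq B$. Choose $i\in L_0$ with $Z_i\not\subseteq B_i$. Since $Z$ meets $B$, the number $c=|Z_i|$ satisfies $2\le c\le d$. By Lemma~\ref{lem:group}(b), the value of coordinate $i$ splits $Z$ into $c$ parts of equal size. At most $c-1$ of them meet $B$, and only one does if $C$ is ordinary. Add $i$ to $J$ and replace $Z$ by the part of highest density. This multiplies the density by at least $d/(d-1)\ge\exp(1/d)$, and by at least 2 if $C$ is ordinary.

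The density cannot exceed 1. So we reach $Z\subseteq B$ with $|J|\le d\ln s$, and with $|J|\le\log s$ if $C$ is ordinary. Take $b\in Z$. If the hypothesis of Lemma~\ref{lem:box} held, there would be a point $u\in R$ with $u_i\in Z_i\subseteq B_i$ for all $i\in L_0$. This point would lie in $B$, which is impossible. So some set $K=J\cup I\subseteq L_0$ with $|I|\le k-1$ is separating. By~(\ref{eq:sep}), $b_K\notin R_K$.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:width}]
Let $w$ be the claimed bound. Let $Q$ consist of the points $y$ such that $y_K\in R_K$ whenever $|K|\le w$. Then $Q$ contains $R$ and is closed under the edge operation. If $Q\neq R$, Proposition~\ref{prop:short} gives $b\in Q$ and a set $K$ with $|K|\le w$ and $b_K\notin R_K$. This contradicts the definition of $Q$.
\end{pf}

\section*{Proofs of Section~\ref{sec:term}}
Fix a linear order on $Y$. The \tb{signature} of $Q\subseteq D^Y$ consists of
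\begin{itemize}
\item the pairs $(K,a)$ with $|K|\le k-1$ and $a\in Q_K$,
\item the triples $(i,\alpha,\beta)$ for which some $x,x'\in Q$ agree in all coordinates before $i$ and have $x_i=\alpha$, $x'_i=\beta$.
\end{itemize}
As $n=O(N)$, there are $O(N^{k-1})$ possible pairs and triples.

\begin{lemma}
\label{lem:sig}
If $R\subseteq Q$ are closed under the same $k$-edge operation and have the same signature, then $R=Q$.
\end{lemma}
\begin{pf}
Suppose that $b\in Q\setminus R$. The pair with $K=\emptyset$ shows that $R\neq\emptyset$. Let $i$ be the first coordinate such that no point of $R$ agrees with $b$ up to and including $i$. Let $a\in R$ agree with $b$ before $i$. Let $L$ be a minimal set of coordinates not after $i$ with $b_L\notin R_L$. Then $i\in L$, and $|L|\ge k$ because the signatures have the same pairs. So Lemma~\ref{lem:edge} applies with $U=Q$, $P=R$, and $i$ in the role of coordinate 1.

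The triple $(i,b_i,a_i)$ is in the signature of $Q$, so it is witnessed by some $x,x'\in R$. The point $z=p(u^2,x,x')\in R$ agrees with $u^2$ on $L\setminus\{i\}$ and has $z_i=p(b,b,a)_i$. This contradicts Lemma~\ref{lem:edge}(b), applied to the point $a'$ given by Lemma~\ref{lem:edge}(a).
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:compare}]
By Fact~\ref{f:edge}, the table of $R_K$ is found by $d^{|K|}$ polynomial-time satisfiability tests. This gives $\mathit{Cnf}(\cK)$. Both $F$ and the conjunction of these tables consist of constraints closed under the edge operation. Membership of a pair or a triple in the signature of $R$ or $Q(\cK)$ is a satisfiability test on one or two copies of the corresponding formula, with some equalities and constants added. So both signatures can be computed, and Lemma~\ref{lem:sig} decides whether $Q(\cK)=R$.

To find $\cK'$, start from the empty family and go through the sets $K\in\cK$. Add $K$ only if this changes the signature of $Q(\cK')$. By Lemma~\ref{lem:sig}, the constraint of a skipped set already holds on $Q(\cK')$. Each addition shrinks the signature, so there are $O(N^{k-1})$ additions.
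\end{pf}

\begin{lemma}
\label{lem:switch}
Let $\Gamma$ have no edge polymorphism. Then there are a definable $A\subseteq D^{d^2}$, a set $\emptyset\neq A_1\subsetneq A$, and an equivalence $\eta\neq A^2$ on $A$ such that the relation
\[
T=\{(a,b,b')\in A^3 : a\in A_1\Rightarrow (b,b')\in\eta\}
\]
is definable.
\end{lemma}
\begin{pf}
Let $A$ be the set of binary polymorphisms, written as tables. It is the free algebra of $\mathcal V$ on the two projections $x,y$. Map the generators $g_1,\ldots,g_4$ of Fact~\ref{f:day} to $(x,x),(x,y),(y,x),(y,y)$. This gives a homomorphism to $A\times A$ with kernel $\kappa_1\cap\kappa_2$. It is onto, because by idempotence $f(f'(g_1,g_2),f'(g_3,g_4))$ is mapped to $(f,f')$.

By Facts~\ref{f:barto} and~\ref{f:day}, $\theta$ induces a congruence of $A\times A$ that lies strictly below the kernel of the first projection. For $a\in A$, let $\theta_a$ consist of the pairs $(b,b')$ such that $(a,b)$ and $(a,b')$ are congruent. This family of equivalences has three properties.
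\begin{itemize}
\item The relation $T=\{(a,b,b'):(b,b')\in\theta_a\}$ is closed under the polymorphisms, hence definable.
\item Some $\theta_a$ differs from $A^2$.
\item Some $\theta_a$ equals $A^2$. Indeed, by idempotence the classes of $\theta_x$ are subalgebras, and one of them contains both generators.
\end{itemize}
Among all families of equivalences with these properties, choose one for which $T$ is maximal. Take any $a_0$ with $\theta_{a_0}\neq A^2$, and replace each $\theta_a$ by the equivalence generated by $\theta_a\cup\theta_{a_0}$. The new ternary relation is definable by a chain of $2|A|$ copies of $T$ whose first arguments alternate between $a$ and the constant $a_0$. The other two properties are also preserved. By maximality, $\theta_{a_0}\subseteq\theta_a$ for all $a$. So all $\theta_a$ other than $A^2$ equal one equivalence $\eta$. Put $A_1=\{a:\theta_a=\eta\}$.
\end{pf}

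\begin{lemma}
\label{lem:hard}
Let $\Gamma$ have no edge polymorphism. From a 3-CNF formula $\psi$ with $m$ clauses one can build in polynomial time a $\Gamma$-formula $F$ with $O(m)$ constraints and an implied CNF formula $G$ with $O(m)$ clauses such that
\begin{itemize}
\item[(a)] $G$ is sufficient iff $\psi$ is unsatisfiable;
\item[(b)] given any solution to QEP for $F$, one can decide in polynomial time whether $\psi$ is satisfiable.
\end{itemize}
\end{lemma}
\begin{pf}
We use Lemma~\ref{lem:switch}. A \ti{block} is a tuple of $d^2$ variables. For each variable $v$ of $\psi$ there are free blocks $y_v,y_{\bar v}$ and a quantified block $x_v$. There are also quantified blocks $z_0,\ldots,z_m$. The formula $F$ sets $z_0$ and $z_m$ to two elements of $A$ that are not $\eta$-equivalent. In addition, it contains definitions of
\begin{itemize}
\item $T(y_v,z_0,x_v)$ and $T(y_{\bar v},x_v,z_m)$ for each variable $v$,
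\item $T(y_\ell,z_{j-1},z_j)$ for each $j$ and each literal $\ell$ of the $j$-th clause.
\end{itemize}
Call a literal $\ell$ \ti{active} if $y_\ell\in A_1$. A point is in $R$ iff
\begin{enumerate}
\item all free blocks are in $A$,
\item no two complementary literals are both active,
\item some clause of $\psi$ has no active literal.
\end{enumerate}
Indeed, $T$ enforces 1), and a violation of 2) or 3) forces $z_0$ and $z_m$ to be $\eta$-equivalent. Conversely, let the conditions hold, and let clause $j$ have no active literal. Give $z_i$ the value of $z_0$ for $i<j$ and that of $z_m$ for $i\ge j$. Give $x_v$ the value of $z_0$ if $v$ is active and that of $z_m$ otherwise. This satisfies all the constraints.

Let $G$ express 1) and 2). A boundary point of $G$ gives a consistent set of literals that meets every clause of $\psi$. Since $\emptyset\neq A_1\neq A$, every such set arises in this way. This proves (a).

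The formula $G$ is a conjunction of formulas of constant size over disjoint sets of variables. So one can check in polynomial time whether $G$ implies a given clause. Finally, $G$ is sufficient iff it implies all clauses of the given solution. This proves (b).
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:term}]
Let $\Gamma$ have a $k$-edge polymorphism. By Fact~\ref{f:edge}, the clauses are shortened in polynomial time. Afterwards no proper subclause of a clause of $G$ is implied by $F$. We have $\sum_{K\in\cK}d^{|K|}\le d^{k-1}|G|^{1+\log d}$. So \ti{Stop} runs in polynomial time by Proposition~\ref{prop:compare}. If it returns a formula, that formula defines $R$.

Suppose that $G$ is sufficient but $Q(\cK)\neq R$. The shortened $G$ is still sufficient and has no more clauses than before. Proposition~\ref{prop:short}, applied to it and to $Q=Q(\cK)$, gives $C$, $b$ and $K$ with $|K|\le w$. The subclause of $C$ over $K$ is falsified only by the assignment $b_K$, and $b_K\notin R_K$. So this subclause is implied by $F$, and hence $K=\V{C}$. Then $K\in\cK$, which contradicts $b\in Q(\cK)$. So the answer ``insufficient'' is always correct.

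Now let $\Gamma$ have no edge polymorphism, and run a polynomial-time stopping test on the pair $F,G$ of Lemma~\ref{lem:hard}. If it answers ``insufficient'', then $\psi$ is satisfiable. Otherwise it returns a solution, and Lemma~\ref{lem:hard}(b) applies. So P\,=\,NP.
\end{pf}

\section*{Proofs of Section~\ref{sec:solver}}
\begin{pf}[Proof of Proposition~\ref{prop:upper}]
The loop stops at $w=\wid(R)$. If $\opt=0$, this width is 0. Otherwise it is at most $\log\opt+k-1$ by Proposition~\ref{prop:width}. In each iteration $\sum_{K\in\cK}d^{|K|}\le(dn+1)^w$, so Proposition~\ref{prop:compare} gives the bound on time. The output has at most $|\cK'|\,d^w$ clauses, which gives the bound on size. In class~I, $w$ is bounded by a constant by Fact~\ref{f:nu}.
\end{pf}

\section*{Proofs of Section~\ref{sec:lower}}
The \tb{weight} of a vector is the number of its nonzero entries.

\begin{lemma}
\label{lem:linear}
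There is a constant $0<\gamma\le0.1$ with the following property for each fixed prime $q$. From a 3-CNF formula $\psi$ with $m$ clauses, $m$ large, one can compute in time $2^{O(m^{0.1})}$ an integer $E$ with $m^{1.1}\le E\le2m^{1.1}$ and a linear system $\sum_j\xi_jv_j=c$, with $v_j,c\in\Fq^r$, such that
\begin{itemize}
\item each $v_j$ has weight at most $2E$;
\item if $\psi$ is satisfiable, some solution $\xi$ has weight $E$;
\item otherwise every solution has weight at least $Em^\gamma$.
\end{itemize}
\end{lemma}
\begin{pf}
Use Fact~\ref{f:pcp} with $\varepsilon=m^{-\gamma}$. For small enough $\gamma$, the instance has at most $m^{1.1}$ edges and alphabets of size at most $2^{m^{0.1}}$. Take disjoint copies of it until the number $E$ of edges is in the required range.

There is an unknown $\xi_{e,\sigma}$ for each edge $e$ and each $\sigma\in\Sigma$. For $\tau\in\Sigma'$, let $\zeta_{e,\tau}$ stand for the sum of $\xi_{e,\sigma}$ over $\sigma\in\pi_e^{-1}(\tau)$. The equations are
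\begin{itemize}
\item $\sum_\sigma\xi_{e,\sigma}=1$ for each $e$;
\item $\xi_{e,\sigma}=\xi_{e',\sigma}$ for each $\sigma$ and each pair $\{e,e'\}$ with the same left end;
\item $\zeta_{e,\tau}=\zeta_{e',\tau}$ for each $\tau$ and each pair $\{e,e'\}$ with the same right end.
\end{itemize}
Each unknown occurs in at most $2E$ equations. A labeling that satisfies all edges gives a solution of weight $E$.

Now let $\psi$ be unsatisfiable and let $\xi$ be a solution. The set $\Lambda_e=\{\sigma:\xi_{e,\sigma}\neq0\}$ is nonempty and depends only on the left end of $e$. Label this vertex by a uniformly random element of $\Lambda_e$. The values $\zeta_{e,\tau}$ depend only on $\tau$ and the right end of $e$, and their sum over $\tau$ is 1. Label this vertex by some $\tau$ with $\zeta_{e,\tau}\neq0$. Then $e$ is satisfied with probability at least $1/|\Lambda_e|$. Hence
\[
\varepsilon E\ \ge\ \sum_e\frac1{|\Lambda_e|}\ \ge\ \frac{E^2}{\sum_e|\Lambda_e|},
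\]
and $\sum_e|\Lambda_e|$ is the weight of $\xi$.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:lower}]
\ti{Part 1.} Take $D_0,q,H,\varphi$ from Fact~\ref{f:affine} and the system from Lemma~\ref{lem:linear}. We build a formula whose optimum is small if $\psi$ is satisfiable and large otherwise. A light solution alone does not make the optimum small, because the vectors $v_j$ may have long dependencies among themselves. We avoid this by spreading each $v_j$ over many layers.

\ti{The formula.} Let $W=\lceil Em^\gamma\rceil$ and $h=\lceil\sqrt m\,\rceil$. We work in the space $(\Fq^r)^W$, whose $W$ components we call layers. For $v\in\Fq^r$ and $0\le l\le W$, let $v^{(l)}$ have $v$ in its first $l$ layers and zero in the others. The \ti{base vectors} are the $rW$ unit vectors and the vectors $v_j^{(l)}$ with $l\ge1$. The \ti{target} is $c^{(W)}$. They have the following properties.
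\begin{itemize}
\item[(i)] $v_j^{(l)}$ is $v_j^{(l-1)}$ plus a linear combination of at most $2E$ unit vectors.
\item[(ii)] If $\psi$ is satisfiable, the target is a linear combination of $E$ base vectors.
\item[(iii)] If $\psi$ is unsatisfiable, the target is not a linear combination of fewer than $W$ base vectors.
\end{itemize}
To see (iii), note that such a combination would use no unit vector from some layer. Restricted to that layer, it would give a solution of weight less than $W$, and hence less than $Em^\gamma$.

Form a list with one entry for each base vector, one for each formal linear combination of at most $h$ base vectors, and one for the target. The list has $2^{O(m^{0.6})}$ entries. Each entry $a$ gets a free variable $y_a$. Write $y_i$ for the variable of the $i$-th unit vector, and $a(i)$ for the $i$-th coordinate of the vector of $a$. Let $R$ consist of the points with all values in $D_0$ such that
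\[
\varphi(y_a)=\sum_i a(i)\,\varphi(y_i)\quad\text{for every entry } a .
\]
These sums can be computed by repeated addition through quantified variables, starting from a variable $x$ with $\varphi(x)+\varphi(x)=\varphi(x)$. So $R$ is specified by $\exists X.F$ for a $\Gamma$-formula $F$ that can be built in time $2^{O(m^{0.6})}$.

\ti{The satisfiable case.} Consider the following equations between the values $\varphi(y_a)$. For each formal combination, take the equation that expresses it through its base vectors. It has at most $h+1$ variables. For each $v_j^{(l)}$ and for the target, take the expression given by (i) or (ii). Split its terms into groups of at most $h$, and replace each group by the variable of that formal combination. The resulting equation has $O(E/h)=O(m^{0.6})$ variables. All these equations hold on $R$. By induction on $l$, they determine every $\varphi(y_a)$ from the values $\varphi(y_i)$. So together with the conditions $y_a\in D_0$ they define $R$. Each equation can be written with $d^{O(m^{0.6})}$ clauses. Hence $S\le2^{O(m^{0.6})}$.

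\ti{The unsatisfiable case.} Fix a nonzero $\beta\in H$. Let $b$ be a point with $\varphi(b_a)=\beta$ for the target and $\varphi(b_a)=0$ for all other entries. Then $b\notin R$. Let $K$ be a set of fewer than $W/h$ entries. By (iii), the target is not in the span of the other vectors of $K$. So some linear functional $\lambda$ is 1 on the target and 0 on those vectors. Every point $y$ with $\varphi(y_a)=\lambda(a)\beta$ for all $a$ is in $R$, and one such point agrees with $b$ on $K$. Thus $\wid(R)\ge W/h=\Omega(m^{0.6+\gamma})$. By Proposition~\ref{prop:width}, $\opt\ge2^{\Omega(m^{0.6+\gamma})}$.

\ti{The contradiction.} Suppose that a solver runs in time $S^{O((\log S)^\gamma)}$. Run it on $F$ for $2^{m^{0.6+0.8\gamma}}$ steps, where $m$ is large. If $\psi$ is satisfiable, it needs only $2^{O(m^{0.6+0.6\gamma})}$ steps, so it halts. If $\psi$ is unsatisfiable, it does not have enough time to print a solution. This decides satisfiability of $\psi$ in time $2^{O(m^{0.7})}$, contrary to ETH.

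\ti{Part 2.} Take the formula $F$ of Lemma~\ref{lem:hard}. If $\psi$ is unsatisfiable, then $S\le c_1m$ for a constant $c_1$. Given a solver with running time $O(2^{\delta'S})$, run it for the time allowed when $S=c_1m$. If it does not halt, then $\psi$ is satisfiable. If it halts, apply Lemma~\ref{lem:hard}(b) to its output. The total time is polynomial in $m$ and $2^{\delta'c_1m}$. For small enough $\delta'$ this contradicts ETH.
\end{pf}

\section*{Proofs of Section~\ref{sec:sat}}
\begin{pf}[Proof of Proposition~\ref{prop:sat}]
Let $\Gamma$ have a WNU polymorphism. By Fact~\ref{f:dich}, one can decide in polynomial time whether a point is a boundary point of a given $G$, and whether a clause is implied by $F$. So with the oracle we can test whether $G$ is sufficient. By Fact~\ref{f:sample} we can sample its boundary points uniformly. We can also find an implied clause that is falsified by as many points of a given list as possible.

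The solver works in phases $s=1,2,\ldots$. Put
\[
\mu=\lceil12s\ln(4(d+1)^n)\rceil,\qquad \nu=\lceil4sn\ln d\rceil+1 .
\]
Phase $s$ starts with the empty formula $G$ and has at most $4\nu$ rounds. In a round, the solver draws $\mu$ independent boundary points and adds to $G$ an implied clause falsified by the largest number of them. As soon as $G$ is sufficient, the solver returns it.

Call a round \ti{good} if it eliminates at least a $1/(4s)$ fraction of the boundary points. Let $s\ge\opt$. Some clause of a smallest solution is falsified by at least a $1/s$ fraction of the boundary points. By the Chernoff bound, it is falsified by fewer than $\mu/(2s)$ samples with probability at most $\exp(-\mu/(8s))\le1/4$. A clause falsified by less than a $1/(4s)$ fraction reaches $\mu/(2s)$ samples with probability at most $\exp(-\mu/(12s))$. There are $(d+1)^n$ clauses, so the probability that some such clause does is at most $1/4$. Hence each round is good with probability at least $1/2$, whatever happened before.

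After $\nu$ good rounds, the number of boundary points is at most $d^n\exp(-\nu/(4s))<1$. So the expected number of rounds needed is at most $2\nu$. By Markov's inequality, each phase with $s\ge\opt$ succeeds with probability at least $1/2$. Phase $s$ takes expected time polynomial in $N+s$. So the total expected time is polynomial in $S$.

Now let $\Gamma$ be in class~IV. Deciding the truth of $\forall Y\exists X.\psi$ for a Boolean 3-CNF formula $\psi$ is $\Pi_2^p$-complete. Using Fact~\ref{f:dich}, restrict every variable to $D_0$ and replace each clause by a definition of its preimage. The sentence is true iff the resulting formula has $R=D_0^Y$, and in that case $\opt\le dn$. Suppose that there is a SAT-based solver with expected time polynomial in $S$. Run it for twice the bound on its expected time for $S=N+dn+1$. Accept if it returns a formula whose clauses all hold on $D_0^Y$, which is easy to check. A false sentence is never accepted, and a true one is accepted with probability at least $1/2$. Guessing the random bits puts the problem in $\mathrm{NP}^{\mathrm{NP}}=\Sigma_2^p$. So $\Sigma_2^p=\Pi_2^p$.
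\end{pf}

\end{document}
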